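# The Unbounded Value of Adoption Order When Tastes Vary Across Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahleh, Tsitsiklis, and Zoumpoulis (2014) compare learning an influence network from sets and from sequences of adopters, assuming that all products share the same parameters. We show that learning from sets can fail completely once the idiosyncratic adoption rates, or tastes, vary across products. For every directed network of bounded degree with unit influence rates, we construct a distribution of tastes under which the set of adopters has, at every time, exactly the same distribution as in a population with no influence. In both populations, tastes are constant in time, are at least one, and have exponential tails on a scale that depends only on the degree. The tail condition is sharp: tastes that are at least one and have all exponential moments cannot hide any nonempty network at all times. For tastes in $[1,B]$, detecting one edge in the presence of enough identical, isolated agents takes $e^{\Theta(B)}$ sets. In contrast, at unit horizon rate, $O(\log n)$ sequences recover any large $n$-agent network of bounded degree without bi-directed edges, under the same conditions on tastes as in our construction.

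**Keywords:** Network inference, unordered data, unobserved heterogeneity, identifiability, sample complexity

## 1 Introduction

Two friends install the same app; two members of a household carry the same antibody; two items appear in the same basket. In each case one event may have caused the other, or both may reflect a shared predisposition. The predisposition is seldom recorded, and it changes from one app, pathogen, or shopper to the next. We ask whether influence can be told apart from predisposition by a learner who knows who acted, but not in what order.

**Motivation.** Dahleh, Tsitsiklis, and Zoumpoulis (2014), henceforth DTZ, measure how many more samples are needed to learn influences from sets of adopters than from sequences. Their findings are encouraging for sets. On their star network the loss is at most a factor of order $n$, and it disappears when the observation window is short. For trees, they report that $O(\log n)$ sets suffice.

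These results assume that an agent has the same idiosyncratic rate of adoption for every product. In their application to mobile apps, this means that each user is equally inclined toward every app. A natural improvement would let these rates vary across products, within moderate limits, while keeping the network fixed. We show that for sets no such general guarantee exists, on any topology of bounded degree and at any horizon.

**Background and related literature.** Network recovery without time stamps has been studied by Amin, Heidari, and Kearns (2014) and by Hoffmann and Caramanis (2019), with common parameters for all cascades. Hoffmann, Basu, Goel, and Caramanis (2019) learn a mixture of two graphs, using infection times.

It has long been known that heterogeneity can resemble contagion. Feller (1943) discusses this for counts of events, and Manski (1993) for group behavior. The two works closest to ours reach contrasting conclusions. Shalizi and Thomas (2011) show that contagion in a network is not nonparametrically identified when latent traits act on outcomes in an unrestricted way. Ver Steeg and Galstyan (2013) show that contagion can be tested when the traits are static, the dynamics are stationary, and the same agents are observed repeatedly. Our model has static traits and stationary dynamics of known form, but each cascade is observed only once.

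More recently, Clark (2026) studies sensitivity bounds for contagion under latent homophily, and Tang et al. (2026) show that correlated heterogeneity can make simple contagion look complex. In survival analysis, our population without influence is a correlated frailty model for current status data (Hens, Wienke, Aerts, and Molenberghs, 2009). We know of no earlier result that matches such a model exactly to a cascade on an arbitrary network of bounded degree, at all times and with bounds independent of its size.

**Overview.** Our main result, Proposition 1, hides every network of bounded degree behind tastes with exponential tails. Proposition 2 shows that lighter tails cannot do this. Proposition 3 shows that bounding the tastes helps only at a cost exponential in the bound, and gives a matching upper bound for one edge. Proposition 4, which is much simpler, shows that sequences withstand the same heterogeneity when there are no bi-directed edges. All proofs are in the Appendix.

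## 2 The Model

Let $G=(V,E)$ be a directed graph without loops on $n$ agents. We say that $G$ has *degree at most* $\Delta$, where $\Delta\ge1$, if each agent is incident to at most $\Delta$ directed edges. Every edge carries influence rate one.

Each product independently draws an unobserved vector of *tastes* $x=(x_j)_{j\in V}$ from a distribution $\nu$. The coordinates of $x$ may be dependent. The set $S_t$ of adopters at time $t$ starts empty. When the current set is $S$, an agent $j\notin S$ adopts at rate
$$
r_j(S)=x_j+|\{i\in S:(i,j)\in E\}|.
$$
We call $(G,\nu)$ a *population*. When $\nu$ is a point mass, this is the model of DTZ with unit influence rates.

Observation ends at a horizon $H$, independent of the tastes and of the adoption process. Our impossibility results hold for every distribution of $H$. Our algorithms assume, as DTZ do, that $H$ is exponential, and we denote its rate by $h$. The learner sees one of the following for each product:

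- the *set* $S_H$;
- the *dated set* $(H,S_H)$;
- the *sequence* listing the members of $S_H$ in order of adoption.

We call $\nu$ *$K$-regular* if, for every agent $j$,
$$
x_j\ge1\ \text{ almost surely},\qquad \mathbb E\,e^{x_j/K}\le2 .
$$
Two populations are *set-equivalent* if $S_t$ has the same distribution in both for every $t\ge0$. No number of sets or dated sets can distinguish set-equivalent populations. This remains true if the learner chooses each product's horizon in advance.

## 3 Limits on Learning with Sets

### 3.1 Every Network of Bounded Degree Can Be Hidden

**Proposition 1.** *For every $\Delta$ there is a constant $K(\Delta)$ with the following property. For every $n$ and every network $G$ on $n$ agents of degree at most $\Delta$, there are $K(\Delta)$-regular distributions $\nu$ and $\nu^\circ$ such that $(G,\nu)$ is set-equivalent to the network with no edges and tastes $\nu^\circ$.*

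Cycles and bi-directed edges are allowed.

The distribution $\nu$ is explicit. Let $L$ be an integer that is large in terms of $\Delta$. An agent's taste is the sum of what she receives from the following independent *sources*.

- **Private sources.** Agent $j$ receives $L+Y_j$, where $\mathbb P(Y_j=k)$ is proportional to $e^{-k/L}(1+k/L)^{-2}$ for integers $k\ge0$.
- **Edge sources.** Each edge tosses a fair coin to select one of its endpoints. That endpoint receives a geometric variable $\Gamma\in\{1,2,\dots\}$ of mean $L/6$, together with one extra unit.

To imitate an edge $(i,j)$, we delete its influence and give its extra unit to $j$, whatever the outcome of the coin. This imitation is only approximate, and its errors interact along paths of every length. The proof cancels all of these errors by local corrections to the distribution of tastes. It then shows that the corrected probabilities are still nonnegative.

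The coins are needed for the following reason. Suppose that tastes are independent integers exceeding $\Delta$. As $t\to\infty$, the probability that nobody in a set $A$ has adopted decays at a rate equal to the sum of the smallest possible tastes in $A$, plus the number of edges entering $A$. This rate is strictly subadditive on the two ends of an edge. Without influence, the rate is always superadditive. The coins remove this obstruction, because the two ends of an edge can no longer have their smallest tastes together.

### 3.2 Lighter Tails Cannot Hide a Network

**Proposition 2.** *Let $G$ have at least one edge. Suppose that under $\nu$ we have $x_j\ge1$ and $\mathbb E\,e^{sx_j}<\infty$ for all $j$ and all $s>0$. Then $(G,\nu)$ is not set-equivalent to the network with no edges, for any distribution of tastes on $[0,\infty)^n$.*

The lower bound on tastes cannot simply be dropped. Consider two agents.

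- With the edge $(1,2)$, draw tastes uniformly from $(2,0),(2,1),(0,3)$.
- With no edge, draw tastes uniformly from the list $(2,1),(2,1),(0,2)$.

Put $q=e^{-t}$. In both populations, agent 1 has not adopted with probability $(1+2q^2)/3$, agent 2 has not adopted with probability $(2q+q^2)/3$, and neither has adopted with probability $(q^2+2q^3)/3$. The two populations are therefore set-equivalent.

### 3.3 Learning with Bounded Tastes

Proposition 2 applies to tastes in $[1,B]$, so it is natural to ask how many samples are then needed. We say that a test *succeeds* if it errs with probability at most $1/4$ under each hypothesis.

In the *one-edge problem*, the tastes $(x_1,x_2)$ have an unknown distribution on $[1,B]^2$. All other agents are isolated and have taste one. The learner must decide between $E=\emptyset$ and $E=\{(1,2)\}$.

**Proposition 3.** *Let $B$ be a positive integer.*

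*(i) For every $G$ of degree at most $\Delta$, there are distributions of tastes on $[1,B]^n$, one for $G$ and one for the network with no edges, such that a successful test between the two populations needs at least $e^{B/K(\Delta)}/(8n)$ dated sets.*

*(ii) A successful test for the one-edge problem needs at least $e^{B/K(1)}/16$ dated sets, for every $n\ge2$.*

*(iii) If $h=1$ and $n>18B$, then $e^{O(B)}$ sets suffice for the one-edge problem. In this regime its sample complexity is therefore $e^{\Theta(B)}$ as $B\to\infty$, with or without dates.*

### 3.4 Discussion

Without influence, the probability that a group has not adopted by time $t$ is a positive mixture of decaying exponentials. Influence introduces exponentials with negative coefficients. Tastes with exponential tails can supply enough positive mass to absorb these terms, simultaneously for all $2^n$ groups. Lighter tails cannot, as long as tastes are at least one. Truncating the tastes at $B$ exposes the discrepancy, but its size can be exponentially small in $B$.

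## 4 Guarantees for Learning with Sequences

### 4.1 An Algorithm Based on Early Adopters

We use the event that $i$ and $j$ both adopt, with $i$ first. DTZ use this event in the proof of their Proposition 3, and we restrict it to the beginning of the sequence. The general idea that timing separates influence from heterogeneity appears in Abbring and van den Berg (2003) and in Anagnostopoulos, Kumar, and Mahdian (2008).

The algorithm has a length $m$ and a threshold, both determined by $n,h,K,\Delta$. For an ordered pair $(i,j)$:

- Give a product the score $0$ unless it has at least $m$ adopters and both $i$ and $j$ are among the first $m$.
- Otherwise, give it the score $+1$ if $i$ precedes $j$, and $-1$ if $j$ precedes $i$.
- Declare $(i,j)$ an edge if the average score exceeds the threshold.

**Proposition 4.** *Let $G$ have degree at most $\Delta$ and no bi-directed edges, and let $\nu$ be an unknown $K$-regular distribution. Put $M=8\Delta(K+\Delta)$, and suppose that $n\ge2^{25}M^6$ and $1\le h\le n$. With probability at least $1-\delta$, the algorithm decides a given pair correctly from $O(M^{20}h^2\log(2/\delta))$ sequences, and recovers all of $G$ from $O(M^{20}h^2\log(n/\delta))$ sequences. The implied constants are absolute.*

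### 4.2 Discussion

Table 1 compares the two data modes. It uses the fact that tastes in $[1,B]$ are $2B$-regular.

**Table 1.** Worst-case number of products for networks of fixed degree bound $\Delta$ without bi-directed edges, at $h=1$. In the first two rows, $n$ is at least a fixed polynomial in $B$. In the last two, $K\ge K(\Delta)$ is fixed and $n$ is large.

| Tastes | Task | Sets | Sequences |
|---|---|---|---|
| In $[1,B]$ | One-edge problem | $e^{\Theta(B)}$ | $B^{O(1)}$ |
| In $[1,B]$ | Learn all edges | at least $e^{\Omega(B)}$ | $B^{O(1)}\log n$ |
| $K$-regular | Decide one pair | impossible | $O(1)$ |
| $K$-regular | Learn all edges | impossible | $O(\log n)$ |

The last two rows hold even when the network is promised to be either a given oriented tree or empty. A short horizon does not close the gap. At $h=n$, the network is recovered from $O(n^2\log n)$ sequences, while the two populations of Proposition 1 still produce identically distributed sets.

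## 5 Conclusion

DTZ find that sets can be as useful as sequences, on trees and at short horizons, when all products share their parameters. We have shown that this conclusion does not extend to products with heterogeneous tastes. On every nonempty network of bounded degree, tastes with exponential tails can make sets useless even for deciding whether any influence exists.

Proposition 1 is a worst-case statement. The distribution of tastes is tailored to the network, and tastes exceed the influence rate by a large constant factor that we have not optimized. The best dependence of $K(\Delta)$ on $\Delta$ is open. So is the exact cost of detecting influence from sets in a general network when all $n$ tastes vary in $[1,B]$.

## Appendix

For $A\subseteq V$, write $x(A)=\sum_{j\in A}x_j$ and $u(A)=\mathbb P(S_t\cap A=\emptyset)$. By inclusion–exclusion, the numbers $u(A)$ determine the distribution of $S_t$.

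### Proof of Proposition 1

The letter $C$ denotes a constant that depends only on $\Delta$ and may change from line to line. In particular, it does not depend on $L$ or $n$. We take $L\ge\max(12,2\Delta)$ and increase it as needed.

Put $q=e^{-t}$. Let $z^A$ be the vector whose $j$th coordinate is $q$ for $j\in A$ and $1$ otherwise. If there are no edges and the tastes have probability generating function $F$, then $u(A)=F(z^A)$. We therefore seek a generating function $F$ that takes the values prescribed by $(G,\nu)$ on all the curves $z^A$.

Let $p=6/L$ and $\omega(k)=e^{k/L}(1+k/L)^2$. The generating functions of $Y_j$ and $\Gamma$ are
$$
\rho(q)=\sum_{k\ge0}\rho_kq^k,\quad \rho_k=\frac{\rho_0}{\omega(k)},\qquad\qquad \psi(q)=\frac{pq}{1-(1-p)q}.
$$
Since $\omega(k)\le4e$ for $k\le L$, we have $\rho_0\le4e/L$.

**Step 1: A norm.** For a power series $g$, let $|g|$ be obtained by taking absolute values of its coefficients, and let $\preceq$ denote coefficientwise inequality. If $g$ involves only the variables $z_j$, $j\in U$, define
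$$
\|g\|=\inf\Big\{c\ge0:\ |g|\prod_{j\in U}\rho(z_j)\preceq c\prod_{j\in U}\rho(z_j)\Big\}.
$$
Enlarging $U$ does not change this value. The norm is submultiplicative, countably subadditive, and monotone in $|g|$. For a series in one variable, $|g_k|\rho_0\le\|g\|\rho_k$, and so
$$
|g_k|\le\|g\|\,e^{-k/L}. \tag{1}
$$
Thus a series of finite norm is analytic at $q=1$.

The quadratic factor in $\omega$ makes $\|\rho\|$ finite. Weights with this property go back to Chover, Ney, and Wainger (1973).

**Lemma 1.** *(a) $\|q^k\|\le e^{3k/L}$ for $k\ge0$.*

*(b) The series $\rho$, $\psi$, and $1/(1+\psi)$ have norm at most $C$, and $\|(1-q)\psi\|\le C/L$.*

*(c) If $\|g\|<\infty$ and $g$ has a zero of order at least $k$ at $q=1$, then $\|g/(1-\psi)^k\|\le C^k\|g\|$.*

*Proof.* Part (a) follows from $\omega(m)\le\omega(m-k)\omega(k)$ and $\omega(k)\le e^{3k/L}$.

For (b), splitting the convolution at $m/2$ gives
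$$
\frac{(\rho^2)_m}{\rho_m}\le8\rho_0\sum_{k\ge0}(1+k/L)^{-2}\le C.
$$
For $p'\in\{p,2p\}$, part (a) gives
$$
\Big\|\frac p{1-(1-p')q}\Big\|\le p\sum_{k\ge0}e^{-pk/2}\le4.
$$
This bounds $\|\psi\|$. The other two bounds follow from the identities
$$
\frac1{1+\psi}=1-\frac{pq}{1-(1-2p)q},\qquad (1-q)\psi=pq(1-\psi).
$$

For (c), suppose that $g(1)=0$. The $l$th coefficient of $g/(1-q)$ is then $-\sum_{s\ge1}g_{l+s}$. Hence
$$
\Big(\Big|\frac g{1-q}\Big|\,\rho\Big)_m\le\sum_{s\ge1}(|g|\rho)_{m+s}\le\|g\|\sum_{s\ge1}\rho_{m+s}\le L\|g\|\rho_m .
$$
Since $1/(1-\psi)=1+pq/(1-q)$ and $pL=6$, we obtain $\|g/(1-\psi)\|\le C\|g\|$. The zero of $1-\psi$ at $q=1$ is simple, so this can be repeated $k$ times. □

**Step 2: Decomposition into local corrections.** For $e=(i,j)$, the generating functions of the edge source and of its imitation are
$$
f_e=\tfrac12\big(z_i\psi(z_i)+z_j\psi(z_j)\big),\qquad f_e^\circ=\tfrac12z_j\big(\psi(z_i)+\psi(z_j)\big).
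$$
For $I\subseteq E$, consider the following hybrid population. Edges in $I$ carry influence and have sources $f_e$. Edges in $E\setminus I$ carry no influence and have sources $f^\circ_e$. Denote its non-adoption probabilities by $u_I(A)$. Then $u_E$ belongs to $(G,\nu)$, while
$$
u_\emptyset(A)=F_0(z^A),\qquad F_0(z)=\prod_{j\in V}z_j^L\rho(z_j)\prod_{e\in E}f^\circ_e(z).
$$
Define
$$
W_I(A)=\frac{u_I(A)}{u_\emptyset(A)},\qquad \zeta_J(A)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}W_I(A).
$$

Let $V(I)$ be the set of endpoints of edges in $I$. Let $\langle I\rangle$ consist of $V(I)$ and all its neighbors in $G$, in either direction, so that $|\langle I\rangle|\le2\Delta|I|$. We claim that $W_I(A)$ depends on $A$ only through $A\cap\langle I\rangle$, and that
$$
W_{I_1\cup I_2}=W_{I_1}W_{I_2}\quad\text{if }\langle I_1\rangle\cap\langle I_2\rangle=\emptyset .
$$

To see this, condition on the tastes in the hybrid $I=I_1\cup I_2$. The agents in $V(I_1)$, those in $V(I_2)$, and the remaining agents then evolve independently. The remaining agents contribute the factor $q^{x(A\setminus V(I))}$, which is a product over sources. Group the sources into those that can feed $V(I_1)$, those that can feed $V(I_2)$, and the rest. The groups are disjoint, so averaging over them gives $u_I(A)=\alpha_1\alpha_2\alpha_0$. Here $\alpha_k$ depends only on $I_k$ and $A\cap\langle I_k\rangle$ for $k=1,2$. The same grouping gives
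$$
u_\emptyset(A)=\alpha_1^\circ\alpha_2^\circ\alpha_0,\qquad u_{I_1}(A)=\alpha_1\alpha_2^\circ\alpha_0,\qquad u_{I_2}(A)=\alpha_1^\circ\alpha_2\alpha_0,
$$
where $\alpha_k^\circ$ also depends on $A$ only through $A\cap\langle I_k\rangle$. This proves the claim, and $\zeta_J$ inherits both properties.

Call two edges $e,e'$ *linked* if $\langle\{e\}\rangle$ meets $\langle\{e'\}\rangle$. A *cluster* is a nonempty set of edges that is connected under this relation. A family of clusters is *compatible* if the sets $\langle\gamma\rangle$ are pairwise disjoint. Splitting each $J$ into its connected components in the identity $W_E=\sum_{J\subseteq E}\zeta_J$ yields
$$
u_E(A)=F_0(z^A)\sum_{\mathcal F\text{ compatible}}\ \prod_{\gamma\in\mathcal F}\zeta_\gamma(A). \tag{2}
$$
The empty family contributes $1$.

**Step 3: The corrections are small.**

**Lemma 2.** *For every cluster $\gamma$ and every $A$, the function $\zeta_\gamma(A)$ is a power series in $q$, and $\|\zeta_\gamma(A)\|\le(CL^{-1/\Delta})^{|\gamma|}$.*

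*Proof.* Fix $I\subseteq\gamma$ and condition on $x$. Let $d(i,A)$ count the edges of $I$ from $i$ into $A$, and put $\partial A=\sum_{i\notin A}d(i,A)$. The conditional non-adoption probabilities $v(A)$ equal $1$ at $t=0$. They satisfy the usual master equations (compare Fibich and Gibori, 2010):
$$
\frac{d}{dt}v(A)=-\big(x(A)+\partial A\big)v(A)+\sum_{i\notin A}d(i,A)\,v(A\cup\{i\}).
$$
Indeed, $v(A)-v(A\cup\{i\})$ is the probability that $i$ has adopted while nobody in $A$ has.

Iterating these equations gives a finite sum of convolutions of exponentials. By partial fractions,
$$
v(A)=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}\ \Big(\prod_{l=1}^kd(i_l,A_{l-1})\Big)\sum_{l=0}^k\frac{q^{a_l}}{\prod_{m\ne l}(a_m-a_l)}. \tag{3}
$$
Here $i_1,\dots,i_k$ are distinct agents in $V(\gamma)\setminus A$, and
$$
A_l=A\cup\{i_1,\dots,i_l\},\qquad a_l=x(A_l)+\partial A_l.
$$
Since $a_l-a_{l-1}\ge L-\Delta\ge L/2$, we have
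$$
\prod_{m\ne l}|a_m-a_l|\ge(L/2)^k\,l!\,(k-l)!. \tag{4}
$$
Collect the terms of (3) with a given set $D=\{i_1,\dots,i_k\}$, average over the tastes, and divide by $F_0(z^A)$. We treat separately the contributions that do and do not involve $D$.

*Contributions away from $D$.* A private source outside $D$, or an edge with no endpoint in $D$, adds the same amount to every $a_l$. It does not affect the coefficients in (3). Its contribution therefore factors out, and cancels against $F_0(z^A)$ unless it comes from an edge $e=(i,j)\in I$. Such an edge leaves the factor
$$
\kappa_e=q^{\mathbf 1\{i\notin A,\ j\in A\}}\,\frac{f_e(z^A)}{f_e^\circ(z^A)}.
$$
By substitution, $\kappa_e=1$ if $A$ contains both endpoints or neither. In each of the other two cases,
$$
\kappa_e=\frac{1+q\psi}{1+\psi}=1-\frac{(1-q)\psi}{1+\psi}.
$$
Lemma 1 gives $\|\kappa_e-1\|\le C/L$.

Let $\gamma_D$ be the set of edges of $\gamma$ with no endpoint in $D$. We have shown that
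$$
W_I(A)=\sum_{D\subseteq V(\gamma)\setminus A}Q_{D,\,I\setminus\gamma_D}\prod_{e\in I\cap\gamma_D}\kappa_e, \tag{5}
$$
where the remaining factor $Q_{D,\,I\setminus\gamma_D}$ does not depend on $I\cap\gamma_D$.

*Contributions involving $D$.* Let $b_l$ be the part of $a_l$ due to private sources in $D$ and to edges of $E$ touching $D$. An edge contributes through its source and through $\partial A_l$. Then $Q_{D,\,I\setminus\gamma_D}$ is the expectation of the terms of (3) indexed by $D$, with $q^{b_l}$ in place of $q^{a_l}$, divided by
$$
\prod_{e\text{ touching }D}f_e^\circ(z^A)=q^\beta\Big(\frac{1+\psi}2\Big)^{\beta'}.
$$
Here $\beta$ counts the edges of $E$ from $D$ to $A$. The exponent $\beta'\le\Delta k$ counts the edges between $D$ and $A$ in either direction.

Given the coins, $b_l-\beta$ is the sum of an integer $c$, at most $k$ variables $Y_j$, and at most $\Delta k$ variables $\Gamma$, all independent. We have $c\le Lk+2\Delta k\le2Lk$. We also have $c\ge0$, for two reasons.

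- An edge from $D\setminus A_l$ to $A$ either belongs to $I$ and is counted in $\partial A_l$, or lies outside $I$ and gives its extra unit to its endpoint in $A$.
- There are at most $\Delta l$ other edges from $D$ to $A$, and the private sources of $A_l\setminus A$ contribute the constant $Ll\ge\Delta l$.

Thus no negative powers of $q$ occur, and Lemma 1 gives $\|\mathbb E\,q^{b_l-\beta}\|\le C^k$. Division by $((1+\psi)/2)^{\beta'}$ costs another factor $C^k$.

There are $k!$ orderings of $D$, and the product of the factors $d(i_l,A_{l-1})$ is at most $\Delta^k$. Since (4) holds for every value of the tastes,
$$
\|Q_{D,\,I\setminus\gamma_D}\|\le C^k\,k!\,\Delta^k\sum_{l=0}^k\frac{(2/L)^k}{l!\,(k-l)!}\le(C/L)^k.
$$

Finally, take the alternating sum of (5) over $I\subseteq\gamma$:
$$
\zeta_\gamma(A)=\sum_D\ \sum_{I'\subseteq\gamma\setminus\gamma_D}\pm\,Q_{D,I'}\prod_{e\in\gamma_D}(\kappa_e-1).
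$$
There are at most $8^{|\gamma|}$ terms, each of norm at most $(C/L)^{|D|+|\gamma_D|}$. Since $|\gamma|\le\Delta|D|+|\gamma_D|$, this exponent is at least $|\gamma|/\Delta$. The lemma follows for $L\ge C$. □

**Step 4: From functions of time to functions of the tastes.** We next construct a series $Z_\gamma$ in the variables $z_j$, $j\in\langle\gamma\rangle$, such that $Z_\gamma(z^A)=\zeta_\gamma(A)$ for every $A$.

For a set function $g$, define $\hat g$ by $g(A)=\sum_{R\subseteq A}\hat g(R)$. Given $x$, the total adoption rate never exceeds $x(V)+|E|$, a quantity with finite moments of all orders. Hence
$$
\hat u_I(R)=(-1)^{|R|}\,\mathbb P(R\subseteq S_t)=O(t^{|R|})\qquad\text{as }t\downarrow0.
$$
Only the order of vanishing matters here, so the implied constants may depend on $n$ and $L$.

The identity $u_I=W_Iu_\emptyset$ gives
$$
\hat u_I(R)=\hat W_I(R)\,u_\emptyset(R)+\sum_{R_1\subsetneq R,\ R_1\cup R_2=R}\hat W_I(R_1)\,\hat u_\emptyset(R_2).
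$$
Since $u_\emptyset(R)\to1$, induction on $|R|$ shows that $\hat W_I(R)=O(t^{|R|})$. The same then holds for $\hat\zeta_\gamma(R)$. By Lemma 2 and (1), this series is analytic at $q=1$, so it has a zero there of order at least $|R|$.

Also, $\hat\zeta_\gamma(R)=0$ unless $R\subseteq\langle\gamma\rangle$. Since $W_I(\emptyset)=1$ for every $I$, we have $\hat\zeta_\gamma(\emptyset)=\zeta_\gamma(\emptyset)=0$.

For each nonempty $R\subseteq\langle\gamma\rangle$, choose an agent $j_R\in R$ and put $g_R=\hat\zeta_\gamma(R)/(1-\psi)^{|R|}$. Define
$$
Z_\gamma(z)=\sum_{\emptyset\ne R\subseteq\langle\gamma\rangle}g_R(z_{j_R})\prod_{j\in R}\big(1-\psi(z_j)\big).
$$
At $z=z^A$, the term indexed by $R$ equals $\hat\zeta_\gamma(R)$ if $R\subseteq A$, and vanishes otherwise. Hence $Z_\gamma(z^A)=\zeta_\gamma(A)$.

We have $\|\hat\zeta_\gamma(R)\|\le2^{|R|}\max_A\|\zeta_\gamma(A)\|$ and $|\langle\gamma\rangle|\le2\Delta|\gamma|$. Lemmas 1 and 2 therefore give
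$$
\|Z_\gamma\|\le(CL^{-1/\Delta})^{|\gamma|}.
$$
Each edge is linked to at most $C$ others. So for each agent $j$, at most $C^k$ clusters with $k$ edges satisfy $j\in\langle\gamma\rangle$. We now fix $L$, depending only on $\Delta$, so large that for every $j$,
$$
\sum_{\gamma:\,j\in\langle\gamma\rangle}2^{|\langle\gamma\rangle|}\|Z_\gamma\|\le1,\qquad \sum_{\gamma:\,j\in\langle\gamma\rangle}\|\zeta_\gamma(\{j\})\|\le1. \tag{6}
$$

**Step 5: The corrected coefficients are probabilities.** Define
$$
F(z)=F_0(z)\sum_{\mathcal F\text{ compatible}}\ \prod_{\gamma\in\mathcal F}Z_\gamma(z).
$$
This series has finite norm, so its coefficients are absolutely summable. By (2), $F(z^A)=u_E(A)$ for all $A$ and $t$. Taking $A=\emptyset$ shows that the coefficients sum to one.

To show that they are nonnegative, it suffices to consider
$$
\prod_{j\in V}\rho(z_j)\sum_{\mathcal F}\prod_{\gamma\in\mathcal F}Z_\gamma(z), \tag{7}
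$$
because the other factors of $F_0$ have nonnegative coefficients.

Fix a multi-index $y$. Let $w_\gamma$ be the coefficient of $\prod_{j\in\langle\gamma\rangle}z_j^{y_j}$ in $Z_\gamma\prod_{j\in\langle\gamma\rangle}\rho(z_j)$, divided by $\prod_{j\in\langle\gamma\rangle}\rho_{y_j}$. By the definition of the norm, $|w_\gamma|\le\|Z_\gamma\|$. For $U\subseteq V$, put
$$
\Xi(U)=\sum_{\mathcal F}\prod_{\gamma\in\mathcal F}w_\gamma,
$$
where the sum is over compatible families whose sets $\langle\gamma\rangle$ all lie in $U$. Compatible clusters involve disjoint variables. The coefficient of $z^y$ in (7) is therefore $\Xi(V)\prod_j\rho_{y_j}$.

We prove by induction on $|U|$ that $\Xi(U)\ge\frac12\Xi(U\setminus\{j\})>0$ for every $j\in U$. This is the classical argument for polymer systems (Gruber and Kunz, 1971). We have $\Xi(\emptyset)=1$ and
$$
\Xi(U)=\Xi(U\setminus\{j\})+\sum_{\gamma:\ j\in\langle\gamma\rangle\subseteq U}w_\gamma\,\Xi(U\setminus\langle\gamma\rangle).
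$$
By the induction hypothesis,
$$
0<\Xi(U\setminus\langle\gamma\rangle)\le2^{|\langle\gamma\rangle|-1}\,\Xi(U\setminus\{j\}).
$$
By (6), the sum over $\gamma$ has absolute value at most $\frac12\Xi(U\setminus\{j\})$. This completes the induction.

Thus $F$ is the generating function of a probability distribution $\nu^\circ$. The network with no edges and tastes $\nu^\circ$ is set-equivalent to $(G,\nu)$.

**Step 6: Regularity.** Under both distributions, every taste is at least $L$.

Under $\nu$, the generating function of $x_j$ is $q^L\rho(q)$ times at most $\Delta$ edge factors. It has norm at most $C$.

Under $\nu^\circ$, the generating function of the $j$th taste is $u_E(\{j\})$. A cluster with $j\notin\langle\gamma\rangle$ has $\zeta_\gamma(\{j\})=\zeta_\gamma(\emptyset)=0$, and no two of the other clusters are compatible. So (2) reduces to
$$
u_E(\{j\})=F_0(z^{\{j\}})\Big(1+\sum_{\gamma:\,j\in\langle\gamma\rangle}\zeta_\gamma(\{j\})\Big),
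$$
which has norm at most $C$ by (6).

In both cases (1) gives $\mathbb P(x_j=k)\le Ce^{-k/L}$. Therefore
$$
\mathbb E\,e^{x_j/K}\le1+C\sum_{k\ge0}e^{-k/L}\big(e^{k/K}-1\big)\le2
$$
once $K$ is large in terms of $C$ and $L$. Both depend only on $\Delta$. □

### Proof of Proposition 2

Let agent $i$ have out-degree $d\ge1$, and take $A=V\setminus\{i\}$. Nobody in $A$ has adopted by time $t$ exactly when two independent events occur, given the tastes. First, no idiosyncratic clock in $A$ has rung. Second, the idiosyncratic adoption time of $i$, plus the delay of her first transmission, exceeds $t$. These two times are exponential with rates $x_i$ and $d$. Writing $\phi(t)=u(A)$, we get
$$
\phi(t)=\mathbb E\Big[e^{-tx(A)}\Big(1-x_i\,d\,t^2\iint_{a,b\ge0,\ a+b\le1}e^{-t(ax_i+bd)}\,\mathrm da\,\mathrm db\Big)\Big].
$$
By the moment assumption and Hölder's inequality, this formula defines an entire function of $t$. At $t=-2$, the inner parenthesis is at most $1-4\cdot\frac12=-1$. So $\phi(-2)<0$.

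Suppose that $\phi(t)=\mathbb E\,e^{-ty(A)}$ for all $t\ge0$, for some random nonnegative tastes $y$. Then $(-1)^k\phi^{(k)}(t)\ge0$ for $t>0$, and by continuity also at $t=0$. The Taylor series at zero gives $\phi(-2)\ge\phi(0)=1$, a contradiction. □

### Proof of Proposition 3

For (i), take the two populations of Proposition 1 and replace each taste $x_j$ by $\min(x_j,B)$. In each population, Markov's inequality shows that the taste vector changes with probability at most $2ne^{-B/K(\Delta)}$. The distributions of $N$ dated sets therefore differ by at most $4Nne^{-B/K(\Delta)}$ in total variation. A successful test requires a distance of at least $1/2$, which proves (i).

For (ii), apply (i) to one edge on two agents, and add $n-2$ isolated agents with taste one. Given the horizon, the added agents are independent of the first two and behave identically under both hypotheses. They do not change the distance.

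For (iii), we construct a statistic whose mean has opposite signs under the two hypotheses, whatever the tastes. This follows the approach of Ver Steeg and Galstyan (2013). The isolated agents serve as a clock, as in Gotovos, Burkholz, Quackenbush, and Jegelka (2021).

Let $m=9B$, and expand in partial fractions
$$
\Phi(r)=\frac{(r+B)^m}{\prod_{k=m}^{2m}(r+k)}=\sum_{k=m}^{2m}\frac{c_k}{r+k}.
$$
On $[1,2B]$, the function $\Phi$ is positive and $\Phi'/\Phi\ge m/(3B)-1=2$. Moreover,
$$
\Phi(1)\ge\frac{27^{-m}}{3m},\qquad \sum_k|c_k|\le\sum_{l=0}^m\frac{(2m)^m}{l!\,(m-l)!}\le(4e)^m .
$$
Let $\chi_k$ be the indicator that none of the agents $2,3,\dots,k+1$ belongs to $S_H$. These agents exist because $n>2m$. Put $X=\sum_kc_k\chi_k$. Since $h=1$,
$$
\mathbb E[\chi_k\mid x]=\int_0^\infty e^{-kt}\,\mathbb P(2\notin S_t\mid x)\,dt.
$$

Without the edge, $\mathbb P(2\notin S_t\mid x)=e^{-x_2t}$. So $\mathbb E[X\mid x]=\Phi(x_2)\ge\Phi(1)$.

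With the edge,
$$
\mathbb P(2\notin S_t\mid x)=e^{-x_2t}\,\frac{x_1e^{-t}-e^{-x_1t}}{x_1-1},
$$
interpreted by continuity at $x_1=1$. By the mean value theorem, for some $\xi\in[x_2+1,\,x_2+x_1]$,
$$
\mathbb E[X\mid x]=\Phi(x_2+1)-\frac{\Phi(x_2+x_1)-\Phi(x_2+1)}{x_1-1}=\Phi(x_2+1)-\Phi'(\xi).
$$
Since $\Phi'(\xi)\ge2\Phi(\xi)\ge2\Phi(x_2+1)$, this is at most $-\Phi(1)$.

Both bounds persist after averaging over $x$. By Hoeffding's inequality, the sign of the sample mean of $X$ is a successful test with $O\big((4e)^{2m}/\Phi(1)^2\big)=e^{O(B)}$ sets. □

### Proof of Proposition 4

Set
$$
\theta_0=2^{-24}M^{-6},\qquad m=\max\big(2,\lfloor\theta_0n/h\rfloor\big),\qquad\theta=m/n,\qquad\mu=2^{-18}\theta^2/M^3.
$$
The threshold is $\mu/2$. The assumptions give $\theta_0/(2h)\le\theta\le\theta_0$ and $\theta h\le2$.

Fix distinct agents $i,j$. Let $U$ consist of $i$, $j$, and their neighbors in either direction. Put
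$$
a=1+\Delta+x(V)/n,\qquad b=\sum_{l\in U}(x_l+\Delta).
$$
Regularity gives $\mathbb E\,x_l^3\le6K^3$. Since $|U|\le4\Delta$, it follows that $\mathbb E\,a\le M$ and $\mathbb E\,b^3\le M^3$.

Condition on $x$, and write $T(S)=h+\sum_{l\notin S}r_l(S)$. The probability that the observed sequence begins with $\sigma=(\sigma_1,\dots,\sigma_m)$ is
$$
P(\sigma)=\prod_{l=1}^m\frac{r_{\sigma_l}(\{\sigma_1,\dots,\sigma_{l-1}\})}{T(\{\sigma_1,\dots,\sigma_{l-1}\})}. \tag{8}
$$
During these $m$ steps, at least $n/2$ agents other than $i,j$ have yet to adopt. So $n/2\le T\le na$, and each step selects a given agent $l$ with conditional probability at most $2(x_l+\Delta)/n$. A union bound over positions shows that:

- the prefixes containing both $i$ and $j$ have total probability at most $(2\theta b)^2$;
- those that also contain a third member of $U$ have total probability at most $(2\theta b)^3$.

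Let $p_{ij}$ be the total probability of the prefixes that contain $i$ before $j$. The conditional mean of the score is $p_{ij}-p_{ji}$.

Take such a prefix $\sigma$ with no third member of $U$, and obtain $\sigma'$ by exchanging $i$ and $j$. In (8), corresponding denominators differ by at most $b$. Their products therefore differ by a factor of at most $e^{2\theta b}$. The numerators agree, except for the factors
$$
x_i\big(x_j+\mathbf 1\{(i,j)\in E\}\big)\ \text{ in }P(\sigma),\qquad x_j\big(x_i+\mathbf 1\{(j,i)\in E\}\big)\ \text{ in }P(\sigma').
$$

If $(i,j)\notin E$, then $P(\sigma)-P(\sigma')\le2\theta b\,P(\sigma)$. Summing, and accounting for the prefixes with a third member of $U$, gives
$$
p_{ij}-p_{ji}\le16\theta^3b^3.
$$
If $(i,j)\in E$, then $(j,i)\notin E$, and so $P(\sigma)-P(\sigma')\ge P(\sigma)/(x_j+1)-2\theta b\,P(\sigma')$. Since $x_j+1\le b$,
$$
p_{ij}-p_{ji}\ge p_{ij}/b-16\theta^3b^3.
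$$

To bound $p_{ij}$ from below, prescribe the positions of $i$ and $j$. Each of these two steps has conditional probability at least $1/(na)$. Every other step avoids $i$, $j$, and the horizon with conditional probability at least
$$
\frac{n/2}{n/2+h+b}\ge e^{-2(h+b)/n}.
$$
Hence
$$
p_{ij}\ge\binom m2\frac{e^{-2\theta(h+b)}}{(na)^2}\ge\frac{\theta^2e^{-2\theta(h+b)}}{4a^2}.
$$

With probability at least $1/2$, both $a$ and $b$ are at most $4M$. On that event $\theta(h+b)\le3$. Therefore
$$
\mathbb E[p_{ij}/b]\ge\frac{e^{-6}\theta^2}{512M^3}\ge\mu,\qquad 16\theta^3\,\mathbb E\,b^3\le\frac\mu4 .
$$
The mean score is thus at least $3\mu/4$ for an edge, and at most $\mu/4$ otherwise.

The score lies in $[-1,1]$ and has second moment at most $4\theta^2M^2$. By Bernstein's inequality,
$$
O\big(\theta^2M^2\mu^{-2}\log(2/\delta)\big)=O\big(M^{20}h^2\log(2/\delta)\big)
$$
sequences decide the pair correctly with probability at least $1-\delta$. A union bound over the ordered pairs completes the proof. □
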